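# Spurious Valleys of Deep Polynomial Networks below the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Pollaci (2023) proved that a deep network has no spurious valleys when each hidden layer is at least as wide as its intrinsic dimension, and conjectured that these widths are necessary. For polynomial activations they grow exponentially with depth. We prove two main results that lower them. First, all hidden layers except the last can be narrowed simultaneously by a constant factor, with the same conclusion for every dataset, convex loss and output dimension. In general, no more than a constant factor can be gained. Second, much narrower layers suffice to exclude all spurious valleys with non-empty interior. With $l$ hidden layers, the $k$-th needs only $O(l/(l-k))$ neurons, apart from the last $O(\log l)$ layers. For monomial activations we characterize exactly the hidden widths that exclude such valleys, and our bound for each layer is optimal up to a constant factor.

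## 1. Introduction

A *spurious valley* is a path component of a sub-level set of the error that contains no global minimum. A continuous descent that starts in one cannot reach an optimal network. It is therefore natural to ask which widths rule out spurious valleys whatever the training data are.

For one hidden layer, Venturi et al. (2019) showed that it suffices to match the dimension of the space spanned by all possible neurons. Pollaci (2023) extended this to $l$ hidden layers: it suffices that each layer $k$ matches its own *intrinsic dimension* $\dim^k$. This bound does not depend on the number of samples or outputs. However, for $p$ inputs, activation $x^r$ and no bias,

$$\dim^k=\binom{r^k+p-1}{p-1},$$

which is exponential in $k$. Pollaci conjectured that a single layer below this bound produces spurious valleys for some dataset.

We study monomial activations without bias and arbitrary polynomial activations with bias. All constants depend only on the input dimension and the activation, never on the depth, the output dimension or the data. Our first result keeps the conclusion of Pollaci's theorem and weakens its hypothesis.

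**Theorem 1.1.** *There is $\varepsilon>0$ with the following property. If the last hidden layer has width at least $\dim^l$, and each earlier hidden layer $k$ has width at least $(1-\varepsilon)\dim^k$, then there are no spurious valleys. Without bias, the statement is false for $\varepsilon>2^{1-p}$.*

The precise statements are Theorems 3.3 and 3.4. They disprove the conjecture for every output dimension, and they also show that the exponential growth cannot be avoided if all spurious valleys are to be excluded.

The valleys responsible for this growth are degenerate: they lie in a fixed proper algebraic subset of the parameter space. Call a spurious valley *solid* if it has an interior point. Our second result shows that excluding solid valleys is exponentially cheaper. Let $r$ be the degree of the activation, and define

$$b_k:=\min\left\{b\ge1 \;\middle|\; \binom{b+m-1}{m}\ge \dim^l\right\},\qquad m=r^{l-k}. \tag{1}$$

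**Theorem 1.2.** *There is a constant $C$ such that widths at least $\min\{\dim^k,Cb_k\}$, for $1\le k\le l$, exclude solid spurious valleys. Almost every initialization is then joined to a global minimum by a path of non-increasing error. For monomial activations, these widths are optimal in every layer up to a constant factor.*

The precise statements are Theorems 4.2 and 4.3. The total width of the first $l-1$ layers drops from order $\dim^l$ to order $(\dim^l)^{1/r}$, and the first half of the network has bounded width.

### 1.1. Overview

Section 2 fixes the notation. Section 3 treats arbitrary spurious valleys, and Section 4 treats solid ones. Section 5 compares the results with earlier work, and Section 6 lists what remains open. The main text contains sketches of the arguments. Complete proofs are in Appendices A, B and C.

## 2. Neural Networks

### 2.1. Artificial Neural Networks

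We use the model of Pollaci (2023). An *architecture* consists of positive widths $h_0=p,h_1,\dots,h_l,h_{l+1}=q$ and an activation $\rho$, applied entrywise. A tuple $A=(A_0,\dots,A_l)$ of maps $A_k\colon\mathbb R^{h_k}\to\mathbb R^{h_{k+1}}$ defines the function

$$\mathcal N_A=A_l\circ\rho\circ\dots\circ\rho\circ A_0 .$$

The map $A_0$ is linear. The other maps are linear in a network *without bias*, where we set $\beta=0$, and affine in a network *with bias*, where we set $\beta=1$. We write $\Theta$ for the parameter space and put $\bar h_k:=h_k+\beta$.

The *neurons* of layer $k$ are the components of $\rho\circ A_{k-1}\circ\dots\circ\rho\circ A_0$. Each has the form $\rho(f)$, and $f$ is its *pre-activation*. A neuron is *unused* if its column of outgoing weights in $A_k$ is zero. We denote by $V_k=V_k(A)$ the span of the neurons of layer $k$, together with the constant $1$ if $\beta=1$. Thus $\dim V_k\le\bar h_k$.

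Let $\mathcal C^1$ be the span of all functions $\rho\langle w,\cdot\rangle$, and let $\mathcal C^k$ be the span of all $\rho(f)$ with $f\in\mathcal C^{k-1}$. In both cases we add the constant $1$ if $\beta=1$. The *$k$-th intrinsic dimension* is $\dim^k:=\dim\mathcal C^k$.

### 2.2. Training

A *dataset* $\mathcal T\subseteq\mathbb R^p\times\mathbb R^q$ is a finite set of pairs with distinct inputs. A *convex loss* is a real function $L(o,y)$ that is convex in $y$. The *error* is

$$err_{\mathcal T}(A)=\frac1{|\mathcal T|}\sum_{(x,o)\in\mathcal T}L(o,\mathcal N_A(x)).$$

As in Pollaci (2023), we always assume that the error has a global minimum. This also holds in all our counterexamples. Our positive results use only that the error is a convex function of $\mathcal N_A$, so they apply to population risks too.

The following standard observation is the last step of each descent path.

**Proposition 2.1.** *If $V_l(A)=\mathcal C^l$, then a path of non-increasing error joins $A$ to a global minimum.*

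*Proof.* The components of an optimal network function lie in $\mathcal C^l$, so this function can be reached by changing only $A_l$. On the corresponding segment the error is convex and is minimal at the endpoint. □

### 2.3. Algebraic Setup

**Setup 2.2.** The activation $\rho$ is a real polynomial of degree $r\ge2$. If $\beta=0$, we also require $\rho(x)=x^r$ and $p\ge2$.

This setup is in force throughout. For spaces of polynomials $V,W$, let $VW$ be the span of all products, and define $V^m$ accordingly.

**Proposition 2.3.**

1. *Let $E$ be a space of polynomials, containing $1$ if $\beta=1$. For each $m\ge1$, the functions $\rho(u)^m$ with $u\in E$ span $E^{rm}$.*
2. *If $V\subseteq W$ and $V^2=W^2$, then $V^m=W^m$ for all $m\ge2$.*

*Proof.* A polynomial $\pi$ of degree $s$ with leading coefficient $\pi_s$ satisfies the polarization identity

$$s!\,\pi_s\,u_1\cdots u_s=\sum_{I\subseteq\{1,\dots,s\}}(-1)^{s-|I|}\,\pi\Big(\sum_{i\in I}u_i\Big). \tag{2}$$

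Taking $\pi=\rho^m$ gives one inclusion in the first claim, and the other is clear. The second claim follows by induction from $W^{m+1}=WV^m\subseteq W^2V^{m-1}=V^{m+1}$. □

Put $R_0:=\mathbb R$, $R_j:=(\mathcal C^1)^j$ and $D(j):=\dim R_j$. Proposition 2.3 gives

$$\mathcal C^k=R_{r^{k-1}},\qquad V_{k+1}\subseteq V_k^r,\qquad V_l\subseteq V_k^{\,r^{l-k}}. \tag{3}$$

The external direct sum $R=\bigoplus_jR_j$ is a graded domain generated in degree one. Its Hilbert function $D$ is non-decreasing, and $D(j)\sim\kappa j^n$ for some $\kappa>0$, where $n:=p-1+\beta\ge1$.

## 3. Spurious Valleys

**Definition 3.1.** Let $\Omega(c):=\{A\mid err_{\mathcal T}(A)\le c\}$. A path component of some $\Omega(c)$ is a *spurious valley* if it contains no global minimum. It is *solid* if it has non-empty interior in $\Theta$.

A point of $\Omega(c)$ with error below $c$ is interior to its component. Hence the error is constant on a spurious valley that is not solid.

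In our notation, the result to be improved reads as follows.

**Theorem 3.2** (Pollaci, 2023, Theorems 3.7 and 3.10). *If $\bar h_k\ge\dim^k$ for $1\le k\le l$, then there are no spurious valleys.*

### 3.1. Upper Bound

**Theorem 3.3** (Narrowing theorem). *There is $\varepsilon=\varepsilon(p,\rho)>0$ with the following property. Suppose that*

$$\bar h_l\ge\dim^l\qquad\text{and}\qquad \bar h_k\ge(1-\varepsilon)\dim^k\quad\text{for }1\le k<l .$$

*Then, for every output dimension, dataset and convex loss, every point of $\Theta$ is joined to a global minimum by a path of non-increasing error. In particular, there are no spurious valleys.*

### 3.2. Proof of Theorem 3.3 (sketch)

The proof of Theorem 3.2 frees a neuron whenever it is a linear combination of the others. Below the intrinsic dimension there may be no such neuron. We look instead for a neuron whose removal leaves the *square* $V_k^2$ unchanged.

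If $V_k$ has small relative codimension, then $V_k^2$ contains all multiples of some element $c$ of low degree. Adding multiples of $c$ to the pre-activations cannot enlarge $V_k^2$, and a suitable small perturbation of this kind makes one neuron unnecessary for the square.

We must then disconnect that neuron without changing $V_l$. The weights at which $V_l$ loses dimension form a set of codimension at least two, so a path can avoid them. The freed neuron can then be replaced by any other. A downward induction on the layers shows that one can reach $V_l=\mathcal C^l$ without changing the network function. The details are in Appendix A.

### 3.3. Lower Bound

Suppose that $\beta=0$. Let $\gamma_k-1$ be the number of monomials $x^\alpha$ of degree $r^k$ with

$$\alpha_1\le r\left(\lceil r^{k-1}/2\rceil-1\right)\qquad\text{and}\qquad\alpha_p\le r^k-r .$$

As $k\to\infty$, the first condition excludes a fraction $2^{1-p}+o(1)$ of all monomials, and the second excludes a bounded number. Hence

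$$\gamma_k=(1-2^{1-p}+o(1))\dim^k .$$

**Theorem 3.4.** *Let $\beta=0$, $r^{l-k}\ge3$ and $q\ge\dim^l$. Suppose that $h_k\le\gamma_k$, and that $h_j\ge\dim^j$ for every other hidden layer $j$. Then some dataset and convex loss give a spurious valley.*

The data force all neurons of layer $k$ to vanish at one input. Reviving them costs error to second order, and gains error only to order $r^{l-k}$ or higher. The proof is in Appendix B.

*Example 3.5.* For $p=r=2$ and $k\ge3$ we have $\dim^k=2^k+1$ and $\gamma_k=2^{k-1}-2$. So for $k\le l-2$, at most about half of layer $k$ can be saved.

## 4. Solid Valleys

### 4.1. The Idea

The condition $V_l(A)=\mathcal C^l$ says that a matrix with entries polynomial in $A$ has full rank. If it holds at one point, it holds almost everywhere. The earlier layers therefore only have to supply enough factors to build $\mathcal C^l$ by multiplication.

**Definition 4.1.** An architecture is *spanning* if $V_l(A)=\mathcal C^l$ for some $A$.

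This property does not depend on $q$.

### 4.2. The Solid Valleys Theorems

**Theorem 4.2** (Criterion).

1. *For a spanning architecture there is a proper algebraic subset $\Sigma\subset\Theta$, independent of the dataset and the loss, outside which every point is joined to a global minimum by a path of non-increasing error. Every spurious valley lies in $\Sigma$, so none is solid.*
2. *Let $\rho(x)=x^r$, with or without bias. If the architecture is not spanning and $q\ge\dim^l$, then some dataset gives a solid spurious valley for the loss $L(o,y)=\|o-y\|_1^2$.*

**Theorem 4.3** (Optimal widths). *Let $b_k$ be as in (1). There is $C=C(p,\rho)$ such that:*

1. *if $\bar h_k\ge\min\{\dim^k,Cb_k\}$ for $1\le k\le l$, then the architecture is spanning;*
2. *if $\bar h_k<b_k$ for some $k$, then it is not spanning.*

*Moreover, $b_l=\dim^l$, $b_{l-i}=\Theta\big((\dim^l)^{1/r^i}\big)$ for each fixed $i$, and $b_k=O\big(l/(l-k)\big)$ whenever $k<l$ and $l-k\ge2\log_rl$.*

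For the early layers we also have an explicit bound, polynomial in $p$.

**Proposition 4.4.** *Let $\beta=0$, and let $K\ge1$ satisfy $r^{l-K}\ge rp^2K$. The architecture is spanning if $h_k\ge\dim^k$ for $K<k\le l$ and*

$$h_k\ge(r+1)\,p^2\left(3+\frac{2k}{K-k+1}\right)\qquad\text{for }1\le k\le K .$$

### 4.3. Examples

*Example 4.5.* Take $p=r=2$, $l=40$ and $K=32$, without bias. Proposition 4.4 asks for $73$ neurons in layer $20$ and $804$ in layer $32$. Theorem 3.2 asks for $2^{20}+1$ and $2^{32}+1$.

The numbers $b_k$ are non-decreasing in $k$, and $l=O(\log\dim^l)$. For fixed $q$, Theorem 4.3 therefore needs $O((\dim^l)^{1+1/r})$ parameters, whereas Theorem 3.2 needs $\Theta((\dim^l)^2)$. For quadratic networks with one output, the last layer can be narrowed too.

**Corollary 4.6.** *Let $\rho(x)=x^2$, $q=1$ and $l\ge2$. If $\bar h_k\ge\min\{\dim^k,Cb_k\}$ for $k<l$ and $h_l\ge3\bar h_{l-1}$, then the conclusion of Theorem 4.2(1) holds.*

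This gives maximal width $O(\sqrt{\dim^l})$ and $O(\dim^l)$ parameters. The same order of parameters is needed merely to represent all of $\mathcal C^l$.

### 4.4. Proof of Theorem 4.3 (sketch)

We reduce to producing all monomials whose exponent vectors have about $l$ digits in base $r$. Seen from layer $k$, each must be a product of $m=r^{l-k}$ available factors. We distribute the digits evenly among the factors, so that each factor takes only about $(\dim^l)^{1/m}$ values. Once $m$ exceeds the number of digits, we replace a digit by $r$ copies in the next lower position, which lets different positions merge. Both operations can be carried out consistently from each layer to the previous one. All results of this section are proved in Appendix C.

## 5. Related Work

The closest result is Theorem 3.2 of Pollaci (2023), which builds on Venturi et al. (2019) and Freeman & Bruna (2017). The replacement of linearly dependent neurons and the final convex step come from these papers. Venturi et al. also treat shallow quadratic networks with one output below the intrinsic dimension, and Corollary 4.6 adapts their idea to the last layer. Nguyen (2019) excludes bad valleys for certain monotone activations when one layer is as wide as the sample size.

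Li et al. (2022) use the generic full rank of a last hidden layer as wide as the sample size to obtain descent paths after a small perturbation. The proof of Theorem 4.2(1) is their argument. Their full-rank theorem requires as many non-zero Taylor coefficients of the activation as there are samples, so it does not give a data-independent bound for a fixed polynomial.

Kileel et al. (2019) study when a deep polynomial network fills its ambient space, including the effect of a single narrow layer; see also Dao & Rodriguez (2026). For $q\ge\dim^l$, the general sufficient widths of Kileel et al. reduce to the intrinsic dimensions. They also show that a function space with non-convex closure has bad minima for some convex functional, and Arjevani et al. (2025) derive spurious valleys of shallow networks from this. Theorem 4.2(2) is in the same spirit, but uses a finite dataset and one fixed loss.

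Our algebraic tools include the duality between powers of linear forms and multiple points (Emsalem & Iarrobino, 1995), the multiplicity bound of Dvir et al. (2013), and the maximal-rank argument of Flanders (1962). Splitting digits among summands is a classical way to construct additive bases (Stöhr, 1937).

## 6. Conclusions and Future Work

Without bias and uniformly in the output dimension, excluding all spurious valleys requires width of order $\dim^k$ in the layers covered by Theorem 3.4, with a constant strictly below one. Excluding solid valleys requires only width of order $b_k$.

Some limitations remain. Our $\varepsilon$ is very small, and it saves neurons only in layers with $\varepsilon\dim^k\ge1$. We have not determined its best value, and Theorem 3.4 leaves out the case $r=2$, $k=l-1$. Our lower bounds use many outputs. Activations outside Setup 2.2, such as non-monomial polynomials without bias, are not treated. Finally, we do not know whether a spanning architecture is free of all spurious valleys for almost every choice of labels.

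## A. Proof of Theorem 3.3

In this appendix, degrees refer to the grading of $R$. We use two known facts.

- *Graded Noether normalization* (Bruns & Herzog, 1993, Section 1.5). There are algebraically independent $y_0,\dots,y_n\in R_1$ such that $R$ is a finite module over $P=\mathbb R[y_0,\dots,y_n]$. Hence there is $j_0$ with $R_b=P_{b-j_0}R_{j_0}$ for all $b\ge j_0$.
- *The multiplicity bound* (Dvir et al., 2013). For a non-zero polynomial of degree at most $b$ in $n$ variables and a finite set $S\subset\mathbb R$, the orders of vanishing at the points of $S^n$ sum to at most $b|S|^{n-1}$.

For an integer $K\ge1$, put

$$Z_K:=\{y_0+s_1y_1+\dots+s_ny_n\mid s\in\{1,\dots,K\}^n\}.$$

**Lemma A.1.** *If $j_0\le a\le b\le K(a-j_0)$, then $R_b=\sum_{z\in Z_K}z^{b-a}R_a$.*

*Proof.* Put $a'=a-j_0$ and $b'=b-j_0$. It suffices to show that $P_{b'}=\sum_zz^{b-a}P_{a'}$, and then multiply by $R_{j_0}$.

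Suppose that a non-zero functional $\Lambda$ on $P_{b'}$ annihilates this sum. The polynomial $s\mapsto\Lambda((y_0+\sum_is_iy_i)^{b'})$ is non-zero and has degree at most $b'$. All its derivatives of order at most $a'$ vanish on $\{1,\dots,K\}^n$. The multiplicity bound gives $K(a'+1)\le b'$, contradicting $b'\le Ka'$. □

Call a subspace $V\subseteq R_d$ *$\delta$-full* if $\dim V\ge(1-\delta)D(d)$.

**Lemma A.2.** *For every $\eta\in(0,1)$ there is $\delta>0$ with the following property. For every $d\ge1$ and every $\delta$-full $V\subseteq R_d$, there are $a\le\eta d$ and $0\ne c\in R_a$ such that*

$$c^{m-1}R_{md-(m-1)a}\subseteq V^m\qquad\text{for all }m\ge2 .$$

*Proof.* For $d$ in any fixed bounded range, a small $\delta$ forces $V=R_d$, and we take $c=1$. So assume that $d$ is large, and put $j=\lfloor\eta d/2\rfloor$. We choose $\delta$ so small that $2\cdot3^n\delta D(d)<D(j)$ for all large $d$.

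Let $\Lambda$ be a functional on $R_{2d}$ vanishing on $V^2$. The form $(u,v)\mapsto\Lambda(uv)$ on $R_d\times R_d$ vanishes on $V\times V$, so its kernel has codimension at most $2\delta D(d)$. Hence there is $0\ne x\in R_j$ such that $z^{d-j}x$ lies in this kernel for all $z\in Z_3$. By Lemma A.1, $R_{2d-j}=\sum_{z\in Z_3}z^{d-j}R_d$, so $\Lambda(xR_{2d-j})=0$. Thus each of the forms

$$B_\Lambda\colon R_j\times R_{2d-j}\to\mathbb R,\qquad(u,v)\mapsto\Lambda(uv),$$

has a non-zero left kernel.

These forms make up a vector space. Choose one, $B_0$, of maximal rank $s$, and let $x\ne0$ be in its left kernel. Every $v\in xR_{2d-2j}$ lies in its right kernel. Take an invertible $s\times s$ submatrix of $B_0$ and border it by the row $x$ and the column $v$. The corresponding determinant of $B_0+tB_\Lambda$ vanishes for all $t$, by maximality of $s$. Its coefficient of $t$ is a non-zero multiple of $B_\Lambda(x,v)$. Therefore every $\Lambda$ annihilates $x^2R_{2d-2j}$. This proves the case $m=2$, with $c=x^2$ and $a=2j$.

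For the inductive step, note that $R_{md-(m-1)a}\supseteq R_{(m-1)(d-a)}V$. Hence

$$V^{m+1}\supseteq c^{m-1}R_{(m-1)(d-a)}V^2\supseteq c^mR_{(m+1)d-ma}.\qquad\square$$

**Corollary A.3.** *For every $\delta_0>0$ there is $\delta_1\in(0,\delta_0]$ such that all positive powers of a $\delta_1$-full space are $\delta_0$-full.*

*Proof.* Choose $\eta$ and $d_0$ such that $D(b)\ge(1-\delta_0)D(b')$ whenever $b'\ge d_0$ and $b\ge(1-\eta)b'$. Take $\delta_1\le\delta_0$ small enough for Lemma A.2 and such that $\delta_1D(d_0)<1$. In degree $d\le d_0$, a $\delta_1$-full space is all of $R_d$. In larger degree, apply Lemma A.2 and use that $R$ is a domain. □

For $f\in(R_e)^h$, let $V(f)\subseteq R_{re}$ be the span of $\rho(f_1),\dots,\rho(f_h)$, together with $1$ if $\beta=1$. Let $V_{-i}(f)$ be the same span with $\rho(f_i)$ omitted. The next lemma produces an unnecessary neuron.

**Lemma A.4.** *There are $\delta_0>0$ and $e_0\ge1$ with the following property. Let $e\ge e_0$, $E\subseteq R_e$ and $f_1,\dots,f_h\in E$, and suppose that $E$ and $V:=V(f)$ are $\delta_0$-full. Then there are $g_1,\dots,g_h\in E$ and an index $i_0$ such that:*

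1. *$V(f+tg)^m\subseteq V^m$ for all $t\in\mathbb R$ and $m\ge2$;*
2. *for all but finitely many $t$, we have $V_{-i_0}(f+tg)^m=V^m$ for all $m\ge2$.*

*Proof.* Put $d=re$, $e_1=\lfloor e/24\rfloor$ and $e_2=\lfloor e/576\rfloor$. Let

$$\mathcal P:=(Z_3\times\{e_1\})\cup(Z_{72}\times\{e_2\}).$$

We first choose $\eta$ small in terms of $n$ and $r$, then $e_0$ large, and then $\delta_0$ small. All degree inequalities below hold with these choices.

Lemma A.2 gives $0\ne c\in R_a$ with $a\le\eta d$ and $cR_{2d-a}\subseteq V^2$. The space $\tilde V:=V+cR_{d-a}$ therefore satisfies $\tilde V^2=V^2$. By Proposition 2.3, $\tilde V^m=V^m$ for all $m\ge2$.

*Step 1: a small space with a large square.* For $(z,b)\in\mathcal P$, set

$$Y_{z,b}:=\{y\in R_b\mid cz^{e-a-b}y\in E\}.$$

This space has codimension at most $\delta_0D(e)$ in $R_b$, and $D(e)/D(b)$ is bounded. So Lemma A.2 applies to it with $m=r$. It shows that $Y_{z,b}^r$ contains all multiples in $R_{rb}$ of some non-zero element of degree at most $\eta d$. Let $c_*$ be the product of these elements over $\mathcal P$. Its degree is $a_*\le|\mathcal P|\eta d$, and $c_*R_{rb-a_*}\subseteq Y_{z,b}^r$ for every $(z,b)$. Define

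$$G:=\sum_{(z,b)\in\mathcal P}\big(cz^{e-a-b}Y_{z,b}\big)^r\subseteq R_d .$$

By (2), $G$ is spanned by $r$-th powers of elements of $E\cap cR_{e-a}$. Moreover,

$$\dim G\le3^nD(re_1)+72^nD(re_2)=(2\cdot8^{-n}+o(1))D(d)\le D(d)/3 .$$

Put $w=c^{2r}c_*^2$, which has degree $\omega=2ra+2a_*$, and put $s_0=r(e_1+e_2)-2a_*$. Multiplying the summands of $G$ of the two types gives

$$G^2\supseteq w\sum_{z\in Z_3}z^{d-ra-re_1}\sum_{z'\in Z_{72}}(z')^{d-ra-re_2}R_{s_0}.$$

Let $s_1=d+re_1-ra-2a_*$. We have $s_0\ge d/30$ and $d\le s_1\le2d$. By Lemma A.1 with $K=72$, the inner sum is $R_{s_1}$. By Lemma A.1 with $K=3$, the outer sum is then $R_{2d-\omega}$. Thus

$$G^2\supseteq wR_{2d-\omega}. \tag{4}$$

*Step 2: the perturbation.* Since $\omega\le2(r+|\mathcal P|)\eta d$, the quotient $R_d/wR_{d-\omega}$ has dimension at most $D(d)/3$. So there is a set $I$ of at most $D(d)/3$ indices such that $V\subseteq V_I+wR_{d-\omega}$, where $V_I:=V((f_i)_{i\in I})$. By (4),

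$$V^2\subseteq(V_I+G)^2. \tag{5}$$

We have $h\ge(1-\delta_0)D(d)-1>2D(d)/3$. Hence we can choose a set $I'$ of $\dim G$ indices disjoint from $I$, and an index $i_0\notin I\cup I'$. For $i\in I'$, choose $g_i\in E\cap cR_{e-a}$ so that the $g_i^r$ form a basis of $G$. Put $g_i=0$ for all other $i$.

Since $\rho(f_i+tg_i)-\rho(f_i)\in cR_{d-a}$, we have $V(f+tg)\subseteq\tilde V$. This proves the first claim.

As $t\to\infty$, the vector $t^{-r}\rho(f_i+tg_i)$ tends to a non-zero multiple of $g_i^r$ for each $i\in I'$. By (5) and lower semicontinuity of rank, $\dim V_{-i_0}(f+tg)^2\ge\dim V^2$ for large $t$. The relevant minors are polynomials in $t$, so this holds for all but finitely many $t$. For those $t$ we get $V_{-i_0}(f+tg)^2=\tilde V^2$, and Proposition 2.3 gives the second claim. □

We now fix $\delta_0,e_0$ from Lemma A.4 and $\delta_1$ from Corollary A.3. We choose $\varepsilon>0$ with

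$$2\varepsilon\le\delta_1\qquad\text{and}\qquad\varepsilon D(re_0)<1,$$

and we assume the width conditions of Theorem 3.3.

Call $k$ *large* if $\varepsilon\dim^k\ge1$. If $k$ is not large, then $\bar h_k\ge\dim^k$, because widths are integers. If $k$ is large, then so are all later indices, and

$$r^{k-2}\ge e_0,\qquad\bar h_k-1\ge(1-2\varepsilon)\dim^k. \tag{6}$$

With the convention $V_0^r:=\mathcal C^1$, call $A$ *tight* if every hidden layer satisfies $V_k=V_{k-1}^r$ or $\dim V_k=\bar h_k$.

**Lemma A.5.** *Every $A$ is joined to a tight $A'$ by a path along which the network function is constant, with $V_k(A)\subseteq V_k(A')$ for all $k$. At a tight point, $V_1=\mathcal C^1$ and every $V_k$ is $\delta_0$-full.*

*Proof.* Suppose that layer $k$ violates the condition. Then one of its neurons is a linear combination of the others, and of $1$ if $\beta=1$. Transfer its outgoing weights to them along a segment. The pre-activations of the next layer do not change, and the neuron becomes unused. By Proposition 2.3, we can then change its incoming weights so that it leaves the old $V_k$. This enlarges $V_k$ and changes no other $V_j$, so the process terminates.

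The index $1$ is not large, so $V_1=\mathcal C^1$ at a tight point. By induction, each $V_k$ is a power of an $\varepsilon$-full space. Corollary A.3 applies. □

**Lemma A.6.** *Let $k<l$ be large and $m=r^{l-k}$. Fix $A_0,\dots,A_{k-1}$ with $\dim V_k=\bar h_k$. Let $V'$ be the span obtained by omitting neuron $i_0$ of layer $k$, and suppose that*

$$U:=V_k^m=(V')^m\ne\mathcal C^l .$$

*Then the set $\mathcal G$ of tuples $(A_k,\dots,A_{l-1})$ with $V_l=U$ is path-connected. It contains a tuple for which neuron $i_0$ is unused.*

*Proof. Step 1: one neuron can be spared in each layer.* Put $W_k=V'$. For $k<j<l$ we construct $W_j=V(f)$, with $f$ a tuple of $h_j-1$ elements of $W_{j-1}$, such that

$$W_j^2=W_{j-1}^{2r}\quad\text{and}\quad W_j\text{ is a power of a }2\varepsilon\text{-full space}.$$

By (6), the second property holds for $W_k$.

If $\dim W_{j-1}^r\le\bar h_j-1$, take $W_j=W_{j-1}^r$. Otherwise choose $f$ generic, so that $\dim V(f)=\bar h_j-1$ and $\dim V(f)^2$ is maximal. Then $V(f)$ is $2\varepsilon$-full by (6), and $W_{j-1}$ is $\delta_0$-full by Corollary A.3. Lemma A.4 gives a tuple that still generates $V(f)^2$ after one entry is omitted. Replace that entry by an arbitrary $u\in W_{j-1}$. Maximality forces $\rho(u)^2\in V(f)^2$. By Proposition 2.3, $V(f)^2=W_{j-1}^{2r}$, as required.

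Proposition 2.3 now gives $W_{l-1}^r=(V')^m=U$. Since $\dim U\le\bar h_l-1$, we obtain $V_l=U$ using only $h_l-1$ neurons of layer $l$. In the resulting network, neuron $i_0$ is unused, and so is one neuron in each layer strictly between $k$ and $l$. By permuting neurons, the spared neuron in each layer after $k$ can be any prescribed one.

*Step 2: connectedness.* By (3), $V_l\subseteq U$ for every tuple. Let $\Phi$ be the $\bar h_l\times\dim U$ matrix expressing the generators of $V_l$ in a basis of $U$. Its entries are polynomials in $A_k,\dots,A_{l-1}$. The complement of $\mathcal G$ is the common zero set of its minors of size $\dim U$.

Let $Q$ be a complex polynomial dividing all these minors. We show, for $j=l,l-1,\dots,k+1$, that $Q$ does not involve $A_{j-1}$. Fix a neuron $i$ of layer $j$.

- If $j=l$, Step 1 gives a non-zero minor that omits row $i$. This minor does not involve the incoming parameters of neuron $i$, so neither does $Q$.
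- If $j<l$, set column $i$ of $A_j$ to zero. By induction this does not change $Q$. By Step 1 some minor remains non-zero, and it no longer involves the incoming parameters of neuron $i$. Again, neither does $Q$.

Thus $Q$ is constant, and the complex zero set of the minors has codimension at least two. Its real points form a closed finite union of submanifolds of codimension at least two. Their complement $\mathcal G$ is path-connected. □

*Proof of Theorem 3.3.* Let $\mathcal Z$ be a path component of a fiber of $A\mapsto\mathcal N_A$. By Proposition 2.1, it suffices to find a point of $\mathcal Z$ with $V_l=\mathcal C^l$. Suppose that there is none.

We will use the following lifting property. Suppose that the hidden parameters move along a path on which $V_l$ is a fixed space. Let $\Phi_t$ express the generators of $V_l$ in a basis of that space, and let $B_0$ be the initial output matrix, including the bias column if there is one. Then

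$$B_t:=B_0+B_0(\Phi_0-\Phi_t)(\Phi_t^\top\Phi_t)^{-1}\Phi_t^\top$$

is continuous and satisfies $B_t\Phi_t=B_0\Phi_0$. So the path can be followed without changing the network function.

Call a point of $\mathcal Z$ *maximal* if it maximizes $\dim V_l$ on $\mathcal Z$. We prove by downward induction on $k$ that

$$V_l=V_k^{\,r^{l-k}}\quad\text{at every maximal point.} \tag{7}$$

This is trivial for $k=l$. Assume it for some $k\ge2$, and put $m=r^{l-k}$. Take a maximal point, with $U:=V_l$. We must show that $V_{k-1}^{rm}\subseteq U$. By Lemma A.5 we may assume that the point is tight: this can only enlarge $V_{k-1}$, and it preserves $U$ by maximality.

If $V_k=V_{k-1}^r$, we are done. Otherwise $\bar h_k=\dim V_k<\dim^k$, so $k$ is large and $k<l$. Apply Lemma A.4 with $E=V_{k-1}$ and with $f$ the pre-activations of layer $k$. Move $A_{k-1}$ so that these become $f+tg$, keeping the other hidden parameters fixed.

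Along this path $V_l\subseteq V(f+tg)^m\subseteq U$. For small $t$, semicontinuity of rank gives $V_l=U$ and $\dim V_k=\bar h_k$. Stop at a small $t$ for which the second claim of Lemma A.4 holds. By Lemma A.6, we can continue, keeping $V_l=U$, until neuron $i_0$ is unused. Both paths lift to $\mathcal Z$.

Now change the pre-activation of this neuron to any $u\in V_{k-1}$. The new point lies in $\mathcal Z$ and is maximal, so (7) gives $\rho(u)^m\in U$. By Proposition 2.3, $V_{k-1}^{rm}\subseteq U$. This completes the induction.

Finally, apply (7) with $k=1$ at a tight maximal point. It gives $V_l=(\mathcal C^1)^{r^{l-1}}=\mathcal C^l$, a contradiction. □

## B. Proof of Theorem 3.4

If the architecture is not spanning, the result follows from Theorem 4.2(2), which is proved independently in Appendix C. So assume that it is spanning. We use the square loss. Every element of $(\mathcal C^l)^{\oplus q}$ is a network function, so the error has a global minimum for every dataset.

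In this appendix, degrees are ordinary degrees in $x_1,\dots,x_p$. Put $h=h_k$, $e=r^{k-1}$, $d=r^k$ and $m=r^{l-k}\ge3$. Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\mathbb R^p$.

*Step 1: the network function.* Let $E$ be spanned by the monomials of degree $e$, other than $x_p^e$, in which $x_1$ has exponent less than $e/2$. Every monomial counted by $\gamma_k-1$ lies in $E^r$: list its variables in order, and deal them to $r$ factors in turn. Since $r$-th powers span $E^r$, there are $u_2,\dots,u_h\in E$ such that

$$\phi_1=x_1^d,\qquad\phi_i=u_i^r\quad(2\le i\le h)$$

are linearly independent. Let $V$ be their span. Every element of $V$ vanishes at $\mathbf e_p$.

The other layers are wide enough to realize, with $V_k=V$, the function

$$f:=\big(\phi_1^m,(\phi_1+\phi_2)^m,\dots,(\phi_1+\phi_h)^m,0,\dots,0\big).$$

Hence the closed set $Z:=\{A\mid\mathcal N_A=f,\ V_k(A)\subseteq V\}$ is non-empty.

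*Step 2: rigidity.* For a function $\psi$ that is smooth near $\mathbf e_1$, let $\mathrm j\psi$ be the Taylor polynomial of order $d$ of $\psi(1,x_2,\dots,x_p)$ at the origin. We view it in the algebra

$$\mathcal O=\mathbb R[x_2,\dots,x_p]/(x_2,\dots,x_p)^{d+1}.$$

The map $\mathrm j$ is a linear isomorphism from $\mathcal C^k$ onto $\mathcal O$. Let $W$ be the span of $\mathrm j\phi_2,\dots,\mathrm j\phi_h$, so that $\mathrm jV=\mathbb R\oplus W$. Elements of $W$ vanish to order greater than $d/2$, so $W^2=0$ in $\mathcal O$.

Consequently, if $\psi$ has $h$ components and $\mathrm j\psi=y+\nu$ with $y\in\mathbb R^h$ and $\nu\in W^{\oplus h}$, then every $H$ smooth near $y$ satisfies

$$\mathrm j(H\circ\psi)=H(y)+dH_y\,\nu. \tag{8}$$

In particular, the components of $\mathrm j(H\circ\psi)$ lie in $\mathrm jV$.

Write $\mathcal N_A=F_A\circ\phi_A$, where $\phi_A$ lists the neurons of layer $k$ and $F_A$ is homogeneous of degree $m$. A bar will denote the first $h$ output components.

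Fix $A^*\in Z$, write $\mathrm j\phi_{A^*}=y+\nu$ as above, and let $J$ be the Jacobian of $\bar F_{A^*}$ at $y$. By (8) and Euler's identity, $\mathrm j\bar f=J(y/m+\nu)$. The components of $\mathrm j\bar f$ are $1$ and $1+m\,\mathrm j\phi_i$ for $2\le i\le h$, and these are linearly independent. Hence $J$ is invertible.

For $A$ near $A^*$, the map $\bar F_A$ therefore has a local inverse $H_A$, depending smoothly on $A$, and $\phi_A=H_A\circ\bar{\mathcal N}_A$ near $\mathbf e_1$. The map $(A,\psi)\mapsto\mathrm j(H_A\circ\psi)$ is smooth for $\psi\in(\mathcal C^l)^{\oplus h}$ near $\bar f$. It follows that

$$\mathrm j\phi_A=\mathrm j(H_A\circ\bar f)+O(\|\mathcal N_A-f\|).$$

By (8), the first term on the right has its components in $\mathrm jV$. So, near $A^*$ and with a constant depending on $A^*$,

$$\operatorname{dist}(\phi_A,V^{\oplus h})=O(\|\mathcal N_A-f\|). \tag{9}$$

*Step 3: the dataset.* Choose a finite set $X$, not containing $\mathbf e_p$, such that evaluation on $X$ is injective on $\mathcal C^l$. Label each $x\in X$ by $f(x)$. Add the input $\mathbf e_p$, labelled by a unit vector $o$. Put $N=|X|+1$ and

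$$\Delta(A)^2:=\sum_{x\in X}\|\mathcal N_A(x)-f(x)\|_2^2 .$$

Then $\Delta(A)$ is a norm of $\mathcal N_A-f$. Since $f(\mathbf e_p)=0$, the error equals $1/N$ on $Z$.

Near any $A^*\in Z$, estimate (9) gives $\phi_A(\mathbf e_p)=O(\Delta)$. By homogeneity, $\mathcal N_A(\mathbf e_p)=O(\Delta^m)$. Therefore

$$N\,err_{\mathcal T}(A)\ge1+\Delta^2-O(\Delta^m).$$

As $m\ge3$, every point of $\Omega(1/N)$ close enough to $A^*$ has $\Delta=0$. By (9), it lies in $Z$. So $Z$ is both open and closed in $\Omega(1/N)$.

Finally, $f+t\,x_p^{r^l}o$ has error $(1-2t+O(t^2))/N$, so $Z$ contains no global minimum. Every path component of $Z$ is a spurious valley. □

## C. Proofs of the Results of Section 4

### C.1. Proof of Theorem 4.2

*Part 1.* The set $\Sigma:=\{A\mid\dim V_l(A)<\dim^l\}$ is defined by the vanishing of minors. It is proper because the architecture is spanning. Proposition 2.1 applies at every point outside $\Sigma$, so no such point lies in a spurious valley.

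*Part 2.* A single chain of neurons shows that $V_l(A)$ can contain $\langle w,x\rangle^{r^l}$ without bias, and $(\langle w,x\rangle^r+b)^{r^{l-1}}$ with bias, for any $w$ and $b$. These functions span $\mathcal C^l$. Hence

$$\sum_{A\in\Theta}V_l(A)=\mathcal C^l. \tag{10}$$

Let $N-1$ be the maximum of $\dim V_l(A)$, so that $N\le\dim^l\le q$. Choose $N-1$ inputs on which some $V_l(A)$ restricts onto $\mathbb R^{N-1}$. Add one more input, so that $\mathcal C^l$ restricts onto $\mathbb R^N$. Let $X$ be the resulting set.

For $A$ in a dense open set, $V_l(A)|_X$ is a hyperplane of $\mathbb R^N$. If this hyperplane were always the same, it would contain every $V_l(A)|_X$ by continuity, contradicting (10). So two distinct hyperplanes $\nu_1^\perp$ and $\nu_2^\perp$ occur. Normalize $\nu_1,\nu_2$ and extend them to a basis $\nu_1,\dots,\nu_N$ of Euclidean unit vectors.

For a unit vector $\nu=\sum_i\mu_i\nu_i$ and $t\ge1$, set

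$$g_t(\nu):=|\mu_1|+t\sum_{i\ge2}|\mu_i| .$$

This is a continuous function on real projective space. By the triangle inequality, $g_1\ge1$, with equality exactly at the points $[\nu_i]$. Choose pairwise disjoint closed neighbourhoods $B_i$ of these points. By compactness, there is $c>1$ with $\{g_1\le c\}\subseteq\bigcup_iB_i$. Fix $t\in(1,c)$.

Let $Y$ be the $q\times N$ matrix with $Y\nu_1=\mathbf e_1$ and $Y\nu_i=t\mathbf e_i$ for $i\ge2$, where the $\mathbf e_i$ are now standard basis vectors of $\mathbb R^q$. Use its columns as the labels of $X$. Let $M(A)$ be the $q\times N$ matrix of predictions. It has rank less than $N$. For every unit vector $\nu\in\ker M(A)$, the triangle and Cauchy–Schwarz inequalities give

$$g_1(\nu)\le g_t(\nu)=\|(Y-M(A))\nu\|_1\le\sqrt{N\,err_{\mathcal T}(A)}. \tag{11}$$

For $i=1,2$, the rows of $Y-Y\nu_i\nu_i^\top$ lie in $\nu_i^\perp$. So this matrix equals $M(A^{(i)})$ for some $A^{(i)}$. The errors at $A^{(1)}$ and $A^{(2)}$ are $1/N$ and $t^2/N$. By (11), the minimal error is $1/N$, and every global minimum has $\ker M(A)=\mathbb R\nu_1$.

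For $A\in\Omega(c^2/N)$, the projectivized kernel of $M(A)$ is non-empty and connected. By (11), it lies in exactly one $B_i$. The condition that it meets $B_i$ is closed in $A$, so the index $i$ is constant on path components of $\Omega(c^2/N)$. The component of $A^{(2)}$ has index $2$, so it contains no global minimum. It is solid because $t<c$. □

### C.2. Two Lemmata on Digits

For integers $u\ge0$ and $\tau\ge1$, with $2^\sigma\le\tau<2^{\sigma+1}$, define

$$T(u,\tau):=\{u\}\cup\{t\in\{0,\dots,u\}\mid t\equiv0\text{ or }t\equiv-\tau\pmod{2^{\sigma+1}}\}.$$

**Lemma C.1.** *We have $T(u,1)=\{0,\dots,u\}$ and $|T(u,\tau)|\le3+2u/\tau$. If $u\ge1$ and $t\in T(u,\tau)$, then $t$ or $t-1$ belongs to $T(u-1,\tau+1)$.*

*Proof.* The first two claims are immediate. The set $T(u-1,\tau+1)$ contains all elements of $\{0,\dots,u-1\}$ congruent to $0$ or $-\tau-1$ modulo $2^{\sigma+1}$. This remains true when $\tau+1=2^{\sigma+1}$. Now take $t-1$ if $t=u$ or $t\equiv-\tau$, noting that $t\ge1$ in both cases. Otherwise take $t$. □

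**Lemma C.2.** *Let $\lambda\ge1$ and $J=\lfloor\log_r\lambda\rfloor$. There are sets $S_i\subseteq\{0,\dots,3r^{\lambda-i+1}\}^n$, for $0\le i\le\lambda$, such that:*

1. *$S_0=\{0,\dots,r^\lambda-1\}^n$;*
2. *for $i<\lambda$, every element of $S_i$ is a sum of $r$ elements of $S_{i+1}$;*
3. *$|S_i|=O(m\,r^{n\lambda/m})$ with $m=r^i$ if $i\le J$, and $|S_i|=O(1+\lambda/(i-J))$ if $i>J$.*

*Proof.* An *interval of depth $i$* is an interval $[vr^{-i},(v+1)r^{-i})\subseteq[0,1)$ with $v$ an integer. Two such intervals are nested or disjoint.

Enumerate the multiples of $1/\lambda$ in $[0,1)$ as $\xi_1,\dots,\xi_\lambda$, in such a way that $\xi_j\in[r^{-j},2r^{-j})$ for $j\le J$. This is possible because these intervals are disjoint and have length at least $1/\lambda$. Let $I_j$ be the interval of depth $j$ containing $\xi_j$. The $I_j$ with $j\le J$ are pairwise disjoint. So are those with $j>J$, since each is shorter than $1/\lambda$. Hence every point lies in at most two of the $I_j$.

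Write $\alpha\in\{0,\dots,r^\lambda-1\}^n$ as $\sum_{j=1}^\lambda r^{\lambda-j}\alpha^{(j)}$, with digits $\alpha^{(j)}\in\{0,\dots,r-1\}^n$. For an interval $I$ of depth $i\le\lambda$, put

$$\mu_\alpha(I):=r^\lambda\sum_j|I\cap I_j|\,\alpha^{(j)}=\sum_{j>i,\ \xi_j\in I}r^{\lambda-j}\alpha^{(j)}+r^{\lambda-i}\sum_{j\le i,\ I\subseteq I_j}\alpha^{(j)}. \tag{12}$$

This is additive in $I$, and $\mu_\alpha([0,1))=\alpha$. Its entries are integers between $0$ and $2(r-1)r^{\lambda-i}$.

For $i\le J$, let $S_i$ consist of all $\mu_\alpha(I)$ with $I$ of depth $i$. There are $m=r^i$ such intervals, and for each of them (12) involves at most $\lambda/m+3$ digits. Hence $|S_i|\le m\,r^{n(\lambda/m+3)}$.

For $i>J$, let $S_i$ consist of all vectors

$$r^tv+r^{\lambda-i}v',\qquad t\in T(\lambda-i,i-J),\quad v\in\{0,\dots,r-1\}^n,\quad v'\in\{0,\dots,2r-2\}^n .$$

Lemma C.1 bounds the size of this set.

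It remains to check the second property. For $i\le J$, split $I$ into its $r$ subintervals and use additivity. When $i=J$, each subinterval contains at most one $\xi_j$, so (12) shows that its value lies in $S_{J+1}$.

For $i>J$, divide $r^{\lambda-i}v'$ equally among the $r$ summands. If $t\in T(\lambda-i-1,i+1-J)$, give $r^tv$ to one summand. Otherwise $t-1$ lies in this set by Lemma C.1, and we give $r^{t-1}v$ to each summand. □

### C.3. Proof of Theorem 4.3

By (3), $\dim V_l\le\binom{\bar h_k+m-1}{m}$ with $m=r^{l-k}$. This proves the second claim.

For the first claim, we use $y_0,\dots,y_n$, $P$, $j_0$ and $Z_K$ from Appendix A. Fix $s$ with $r^s\ge3rn+j_0$. We take $C\ge\dim^{s+1}$, so that we can arrange $V_k=\mathcal C^k$ for all $k\le s+1$. We may therefore assume that $\lambda:=l-1-s\ge1$. Let $S_i$ be the sets of Lemma C.2, and put $K=2r^s$.

*Step 1: the generators.* Let $\mathcal B$ consist of a basis of $R_{j_0}$ and the element $1\in R_0$. For $s+1\le k\le l$, define

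$$\mathcal A_k:=\big\{z^{\,r^{k-1}-\deg g-|\alpha|}\,y_1^{\alpha_1}\cdots y_n^{\alpha_n}\,g\ \big|\ z\in Z_K,\ \alpha\in S_{l-k},\ g\in\mathcal B\big\}\subseteq\mathcal C^k .$$

The exponent of $z$ is non-negative: with $i=l-k$, we have $|\alpha|+j_0\le(3rn+j_0)r^{\lambda-i}\le r^{k-1}$.

By Lemma C.2, every element of $\mathcal A_{k+1}$ is a product of $r$ elements of $\mathcal A_k$. We use the same $z$ in all factors, and put $g$ in one of them.

Next, apply Lemma A.1 with $a=r^\lambda-1+j_0$ and $b=r^{l-1}$. We have $R_a=P_{r^\lambda-1}R_{j_0}$, and $P=\mathbb R[z,y_1,\dots,y_n]$ for each $z\in Z_K$. It follows that $\mathcal A_l$ spans $\mathcal C^l$.

*Step 2: $|\mathcal A_k|=O(b_k)$.* Put $i=l-k$, $m=r^i$ and $b=b_k$. Clearly $|\mathcal A_k|=O(|S_i|)$. Since $\dim^l\ge\dim P_{r^{l-1}}\ge r^{n\lambda}$, definition (1) gives

$$r^{n\lambda}\le\binom{b+m}{m}\le\min\big\{(3(1+b/m))^m,\ (3(1+m/b))^b\big\}. \tag{13}$$

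Let $\tau=\max\{0,i-J\}$, so that $m\le\lambda r^\tau$, and let $x=\lambda/b$. The second bound in (13) gives

$$x\ln2\le\ln3+\ln(1+x)+\tau\ln r .$$

Hence $\lambda=O((1+\tau)b)$. If $i>J$, then $|S_i|=O(1+\lambda/\tau)=O(b)$. If $i\le J$, then $m\le\lambda=O(b)$, and the first bound in (13) gives $m\,r^{n\lambda/m}\le3(m+b)=O(b)$. So $|S_i|=O(b)$ in both cases.

*Step 3: the weights.* We choose the layers in turn so that $\mathcal A_k\subseteq V_k$. This holds for $k=s+1$. Suppose that it holds for $k-1$. If $\bar h_k\ge\dim^k$, arrange $V_k=V_{k-1}^r$, which contains $\mathcal A_k$. Otherwise $h_k\ge Cb_k-1\ge2^r|\mathcal A_k|$, provided $C$ is large enough. By (2), each element of $\mathcal A_k$ is a combination of $2^r$ neurons with pre-activations in $V_{k-1}$, so again we can arrange $\mathcal A_k\subseteq V_k$. At the end, $V_l=\mathcal C^l$.

*The size of $b_k$.* The statements about $b_l$ and $b_{l-i}$ follow directly from (1). Let $l-k\ge2\log_rl$. If $k\le s+1$, then $b_k\le\dim^k=O(1)$. Otherwise, products of $r^{l-k}$ elements of $\mathcal A_k$ span $\mathcal C^l$, so $b_k\le|\mathcal A_k|$. Since $l-k-J\ge(l-k)/2$, Lemma C.2 gives $b_k=O(l/(l-k))$. □

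### C.4. Proof of Proposition 4.4

For $0\le k\le K$, let

$$\mathcal A_k:=\{x_i^{r^k-r^t}x_j^{r^t}\mid1\le i,j\le p,\ t\in T(k,K-k+1)\}.$$

Then $\mathcal A_0$ consists of the variables. By Lemma C.1, each element of $\mathcal A_k$ with $k\ge1$ has the form $u^{r-1}v$ with $u,v\in\mathcal A_{k-1}$. Here either $u=x_i^{r^{k-1}}$ or $u=v$. Such a product is a combination of the $r+1$ powers $(u+sv)^r$ with $s=0,\dots,r$. The assumed widths therefore allow $\mathcal A_k\subseteq V_k$ for $1\le k\le K$, and $V_k=V_{k-1}^r$ for $k>K$.

Put $d=r^K$ and $m=r^{l-K}$. It remains to write every monomial $x^\alpha$ of degree $md$ as a product of $m$ elements of $\mathcal A_K$. Let $\alpha_i$ be the largest exponent. Each other $\alpha_j$ is a sum of at most $\alpha_j/d+(r-1)K$ powers $r^t$ with $0\le t\le K$. For each such power, take the factor $x_i^{d-r^t}x_j^{r^t}$. This uses at most $m(1-1/p)+rpK\le m$ factors. Complete the product with copies of $x_i^d$. The exponent of $x_i$ is then correct because the total degree is $md$. □

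### C.5. Proof of Corollary 4.6

Widening the last hidden layer would make the architecture spanning, by Theorem 4.3. Hence $V_{l-1}^2=\mathcal C^l$ outside a proper algebraic subset of $\Theta$. Start at such a point, fix the first $l-1$ hidden layers, and put $H=\bar h_{l-1}$.

Rescale the neurons of layer $l$ continuously so that their output weights are $0$ or $\pm1$. A rotation of the pre-activations with output weight $+1$ preserves the sum of their squares. They lie in a space of dimension at most $H$, so a path of rotations makes all but at most $H$ of them zero. Do the same for output weight $-1$. Then move the output weights of the zero neurons to zero. The network function has not changed, and at least $H$ neurons are now unused.

An optimal network function lies in $\mathcal C^l=V_{l-1}^2$. By diagonalizing a quadratic form, it is a combination of at most $H$ squares of elements of $V_{l-1}$. Move the unused neurons to these squares. The optimal function can now be reached along a segment in the output layer, and the error is non-increasing on it, as in Proposition 2.1. □
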